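\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\begin{document}

\title{On the Range of Validity of an Asymptotic Series of Ramanujan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ramanujan expanded $E\phi(U)$ for a Poisson variable $U$ with large mean $x$. The rigorous form of his result assumes that $\phi$ and $G$ have polynomial growth, that $|\phi^{(m)}(x)|/m!\le G(x)(A/x)^m$ for all $m$, and that $G(x)\gg e^{-c\sqrt x}$. We show that the last assumption can be replaced by $G(x)\gg e^{-cx}$ if and only if $c$ is less than an explicit constant. For $A>1$ the constant is given by a large deviation rate function and a quotient of hypergeometric functions, and the result extends to steep convolution families such as the binomial, negative binomial and gamma. We also find asymptotically how many of the derivative bounds are needed under the original assumption. For these four families, Yu's version with finitely many derivatives holds for a monotone $G$ exactly when $G$ changes by a bounded factor over distances $\sqrt x$.
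\end{abstract}

\section{Ramanujan's Series and Its Majorant}
Entry 10 in Chapter 3 of Ramanujan's second notebook was made rigorous by Berndt \cite{B} and Evans \cite{E}. In the probabilistic language of Yu \cite{Y} it takes the following form. We write $f\gg h$, or $h\ll f$, if $f$ is eventually at least a positive constant times $h$.

\begin{theorem}
\label{old}
Let $U_x$ be Poisson with mean $x$, and put $\mu_n=E(U_x-x)^n$. Let $\phi$ and $G$ have at most polynomial growth, and let $A\ge1$. Suppose that
\begin{equation}
\label{cond}
\left|\frac{\phi^{(m)}(x)}{m!}\right|\le G(x)\left(\frac Ax\right)^m
\end{equation}
for all $m\ge0$ and $x>x_0$, and that for some $c>0$
\begin{equation}
\label{root}
G(x)\gg e^{-c\sqrt x}.
\end{equation}
Then for each positive integer $M$, as $x\to\infty$,
\begin{equation}
\label{exp}
E\phi(U_x)=\sum_{n=0}^{2M-2}\mu_n\frac{\phi^{(n)}(x)}{n!}+O\left(G(x)x^{-M}\right).
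\end{equation}
\end{theorem}

Some lower bound on $G$ is needed, since $\phi$ may vanish for large $x$ while $E\phi(U_x)>0$. As Zacharovas \cite{Z} explains, (\ref{root}) is absent from the statement in \cite{B}, and serves to absorb an error term in the proof.

Yu \cite{Y} extended (\ref{exp}) to other convolution families. He requires (\ref{cond}) only for $1\le m\le 2M$, but in place of (\ref{root}) he assumes $G(y)\le BG(x)$ for $|y-x|\le\eta x$. For the Poisson family, Zacharovas \cite[Theorem 1.7 and Corollary 1.8]{Z} needs a bound on the highest derivative only, and weakens Yu's assumption to
\begin{equation}
\label{zach}
G(y)\le BG(x)e^{C|y-x|/\sqrt x}\quad\mbox{for all large $x$ and $y$}.
\end{equation}
For positive $G$ each of these conditions implies (\ref{root}), so none of these theorems allows $G$ to decay faster than $e^{-c\sqrt x}$ for every $c$. A different sharpness question, the smoothness needed to expand the expectation of a fixed function of a sample mean, is treated by Volkov \cite{V}.

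In this note we determine how far (\ref{root}) can be relaxed. The main result (Theorem \ref{main}) is that $G(x)\gg e^{-cx}$ suffices in Theorem \ref{old} precisely when $c$ is below a constant $\kappa(A)$, and it includes a counterexample at $c=\kappa(A)$. Two complements show what changes when fewer derivatives are controlled. The statements and some examples are in Section 2, and the proofs are in Sections 3 and 4.

The source of the constant can be described informally. Condition (\ref{cond}) makes $\phi$ analytic in a sector, and $G(x)$ measures its size on the disc with center $x$ inscribed in that sector. If $G(x)=e^{-cx}$, this smallness spreads outside the disc, and $|\phi(xy)|$ is at most about $e^{-cx\omega(y)}$, where $\omega$ is a harmonic measure. The chance that $U_x$ is near $xy$ is about $e^{-xI(y)}$, where $I$ is the rate function. So the tails should be negligible when $I(y)+c\,\omega(y)>c$ outside the disc. Most of the work lies in constructing a single $\phi$ that attains these bounds, up to powers of $x$, along a sequence $x\to\infty$.

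\section{A Sharp Version}
We work with the families of \cite{Y}. Let $\Omega\subset(0,\infty)$ be unbounded, and let $U_x$, $x\in\Omega$, be nonnegative random variables with
\begin{equation}
\label{mgf}
Ee^{sU_x}=e^{xg(s)}<\infty\quad(s<s_+),\qquad g'(0)=1,\qquad \sigma^2=g''(0)>0,
\end{equation}
where $s_+\in(0,\infty]$ is taken as large as possible. (If the identity holds near $s=0$, it extends to all $s<0$ by analytic continuation.) The central moment $\mu_n$ is a polynomial in $x$ of degree at most $\lfloor n/2\rfloor$ \cite[Section 3]{Y}. The rate function is
$$I(y)=\sup_{s<s_+}\,[sy-g(s)].$$
The family is {\it steep} if $s_+=\infty$ or $g'(s)\to\infty$ as $s\uparrow s_+$. The Poisson, binomial, negative binomial and gamma families are steep.

From now on $\phi$ is a Borel function on $[0,\infty)$ bounded in absolute value by a polynomial, and $G$ is a positive function of at most polynomial growth. In the Poisson case this loses no generality, since only the values of $\phi$ at integers and at large arguments matter. In (\ref{exp}), $x\to\infty$ through $\Omega$.

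Fix $A>1$, and put
$$\rho=1/A,\quad \theta=\arcsin\rho,\quad S=\{z\ne0:|\arg z|<\theta\},\quad D=\{z:|z-1|<\rho\}.$$
The disc $D$ touches both sides of the sector $S$. Thus $S\setminus\overline D$ has a bounded component $S_-$ and an unbounded component $S_+$. Let $\omega$ be the bounded harmonic function on $S_-\cup S_+$ with boundary values $1$ on the circle and $0$ on the sides of the sector. Set $\omega=1$ on $\overline D$ and $\omega(0)=0$. Define
\begin{equation}
\label{kappa}
\kappa=\kappa(A)=\inf_{y\ge0,\ |y-1|>\rho}\ \frac{I(y)}{1-\omega(y)},\qquad
\kappa_-=\inf_{0\le y<1-\rho}\ \frac{I(y)}{1-\omega(y)}.
\end{equation}
Then $0<\kappa\le\kappa_-\le\infty$, and both constants are finite for the four families above.

\begin{theorem}
\label{main}
Assume (\ref{mgf}), let $A>1$, and consider pairs $(\phi,G)$ that satisfy (\ref{cond}) for all $m\ge0$ and $x>x_0$.
\begin{itemize}
\item[(i)] If $G(x)\gg e^{-cx}$ for some $c<\kappa$, then (\ref{exp}) holds for every $M$.
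\item[(ii)] If the family is steep and $\kappa<\infty$, there is a pair with $\phi\ge0$, $G$ continuous and $G(x)\ge e^{-\kappa x}$ such that
\begin{equation}
\label{fail}
\limsup_{x\to\infty}\frac{E\phi(U_x)}{G(x)}=\infty.
\end{equation}
\item[(iii)] If $G$ is nonincreasing, then $\kappa$ may be replaced by $\kappa_-$ in (i). For each $c>\kappa_-$ there is a pair satisfying (\ref{fail}) with $G$ nonincreasing and $G(x)\ge e^{-cx}$.
\end{itemize}
\end{theorem}

By (\ref{cond}), the right side of (\ref{exp}) is $O(G(x))$. Hence (\ref{fail}) implies that the expansion fails for every $M$.

The constants can be computed. With $\lambda=\theta/\pi$, let
$$q(t)=t^\lambda\,\frac{{}_2F_1(\frac14+\frac\lambda2,\frac14+\frac\lambda2;1+\lambda;t)}{{}_2F_1(\frac14-\frac\lambda2,\frac14-\frac\lambda2;1-\lambda;t)},\qquad R(v)=\frac{q(\sin^2(\pi v/2))}{q(1)}.$$
By Lemma \ref{conf} below,
\begin{equation}
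\label{hyper}
\kappa=\inf_{0<v<1}\frac{\min\left\{I\big((1-\rho)R(v)\big),\ I\big((1+\rho)/R(v)\big)\right\}}{1-v},
\end{equation}
and $\kappa_-$ is obtained by keeping only the first entry of the minimum.

\medskip
{\bf Example 1} For the Poisson family $I(y)=y\log y-y+1$. Numerical evaluation of (\ref{hyper}) with $A=2$ gives $\kappa=\kappa_-\approx0.435$, with the infimum near $y=0.32$. The two obvious arguments miss this value. Bounding $\phi$ by a polynomial outside the disc proves (\ref{exp}) only for $c<I(3/2)\approx0.108$. The pairs $\phi(x)=e^{-2cx}$, $G(x)=e^{-cx}$ satisfy (\ref{fail}) only when $c>1-e^{-2c}$, that is, for $c$ above about $0.797$.

\medskip
{\bf Example 2} For the gamma family $I(y)=y-1-\log y$. With $A=2$, numerical evaluation gives $\kappa\approx0.526$. The infimum is now in the upper tail, near $y=1.85$. (No proof below uses these numerical values.)

\medskip
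{\bf Example 3} Theorem \ref{old} also allows $A=1$. For the Poisson family the threshold is then $\kappa(1)=1$. Indeed, suppose $\phi(u)\ne0$ for some large $u$. Summing the Taylor series at $x>u$ gives $|\phi(u)|\le G(x)x/u$. Thus $G(x)\gg1/x$ automatically, and Theorem \ref{main}(i) applies with $A=2$. If instead $\phi$ is eventually zero, then $E\phi(U_x)$ is $e^{-x}$ times a polynomial, so $G(x)\gg e^{-cx}$ suffices when $c<1$. At $c=1$, (\ref{exp}) fails for the indicator of $\{0\}$ with $G(x)=e^{-x}$.

\medskip
Theorem \ref{main} uses derivatives of all orders. Under a stronger lower bound on $G$, fewer are needed.

\begin{theorem}
\label{count}
Assume (\ref{mgf}), and let $A\ge1$, $0<\alpha<1$ and $b,c>0$. Consider pairs $(\phi,G)$ with $G(x)\gg\exp(-cx^\alpha)$ that satisfy (\ref{cond}) for large $x$ and $0\le m\le bx^\alpha/\log x$. If $b>2c/(1-\alpha)$, then (\ref{exp}) holds for every such pair and every $M$. If $b<2c/(1-\alpha)$, then some such pair satisfies (\ref{fail}).
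\end{theorem}

In particular, Theorem \ref{old} needs (\ref{cond}) only for $m\le(4c+\epsilon)\sqrt x/\log x$, and the constant $4c$ cannot be lowered.

Finally, fix $M$ and $A\ge1$ as in Yu's theorem. Call $G$ {\it admissible} if (\ref{exp}) holds for every $\phi$ that satisfies (\ref{cond}) for $1\le m\le2M$ and large $x$.

\begin{theorem}
\label{finite}
Assume (\ref{mgf}).
\begin{itemize}
\item[(i)] If $\Omega$ has bounded gaps, a monotone $G$ is admissible if and only if there is a constant $B$ such that, for large $x$,
\begin{equation}
\label{window}
G(y)\le BG(x)\quad\mbox{whenever }|y-x|\le\sqrt x.
\end{equation}
\item[(ii)] If $\Omega$ contains a half-line, every admissible $G$ that is bounded away from zero on compact intervals satisfies (\ref{root}) for some $c$.
\end{itemize}
\end{theorem}

Each function $e^{-c\sqrt x}$ satisfies (\ref{window}). So the scale in (\ref{root}), which is far from the limit in Theorem \ref{old}, is the exact limit when the number of derivatives is fixed. Conditions (\ref{window}) and (\ref{zach}) are equivalent, and for the Poisson family their sufficiency is due to Zacharovas \cite{Z}. Our contribution in Theorem \ref{finite} is the necessity. Restrictions on the weight also arise in weighted approximation by Sz\'asz--Mirakjan operators; see Holho\c s \cite{H}.

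We do not decide the borderline cases $c=\kappa_-$ in Theorem \ref{main}(iii) and $b=2c/(1-\alpha)$ in Theorem \ref{count}.

\section{Proof of Theorem \ref{main}}
The positive results follow Berndt \cite{B} and Yu \cite{Y} in comparing $\phi$ with its Taylor polynomial
$$\psi(u)=\sum_{m=0}^{2M-1}\frac{\phi^{(m)}(x)}{m!}(u-x)^m.$$
Since $\mu_{2M-1}=O(x^{M-1})$, the sum in (\ref{exp}) differs from $E\psi(U_x)$ by $O(G(x)x^{-M})$. To prove (\ref{exp}) it is therefore enough to show
\begin{equation}
\label{goal}
E|\phi(U_x)-\psi(U_x)|\ll G(x)x^{-M}.
\end{equation}

Write $Y=U_x/x$, so that $E(Y-1)^{2M}\ll x^{-M}$. We use some standard facts on rate functions \cite[Section 2.2]{DZ}. The function $I$ is convex, lower semicontinuous and nonnegative. It vanishes only at $1$ and grows at least linearly at infinity. On the open interval $J=g'((-\infty,s_+))$ it is smooth, with $I(g'(s))=sg'(s)-g(s)$ and $I'(g'(s))=s$. Lower bounds will come from Cram\'er's change of measure
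$$dP_s=e^{x(sY-g(s))}\,dP,$$
under which $Y$ has mean $g'(s)$ and variance $g''(s)/x$.

\begin{lemma}
\label{tail}
For fixed $K\ge0$, $\eta>0$ and $0\le\gamma<1$, the quantity
$$E\left[(1+Y)^Ke^{\gamma xI(Y)};\ |Y-1|\ge\eta\right]$$
is $O(e^{-\epsilon x})$ for some $\epsilon>0$.
\end{lemma}
{\bf Proof.} Chernoff's bound, applied to each tail, gives $P(I(Y)>t)\le2e^{-xt}$ for $t\ge0$. Fix $\gamma<\gamma_1<\gamma_2<1$. Integrating the tail bound gives $Ee^{\gamma_2xI(Y)}\le2/(1-\gamma_2)$. We have $(1+y)^K\le Ce^{I(y)}$ for $y\ge0$, and $I(y)\ge\tau$ for some $\tau>0$ when $|y-1|\ge\eta$. So for large $x$ the integrand is at most
$$Ce^{\gamma_1xI(Y)}\le Ce^{-(\gamma_2-\gamma_1)\tau x}e^{\gamma_2xI(Y)},$$
and the lemma follows. \hfill$\Box$

\begin{lemma}
\label{conf}
There is a holomorphic function $H$ on $S_-\cup S_+$, real on the real axis, with ${\rm Re}\,H=\omega$. It continues holomorphically across $S\cap\partial D$. As $z\to0$,
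$$H(z)=O(|z|^p),\qquad H'(z)=O(|z|^{p-1}),\qquad p=\frac\pi{2\theta}>1.$$
The function $\omega$ is continuous on $[0,\infty]$, with $\omega(\infty)=0$. For $0<v<1$, the positive solutions of $\omega(y)=v$ are $(1-\rho)R(v)$ and $(1+\rho)/R(v)$.
\end{lemma}
{\bf Proof.} Let $H$ map the Jordan domain $S_-$ conformally onto the strip $0<{\rm Re}\,H<1$, sending $0$ to $0$ and the upper and lower points of tangency to $+i\infty$ and $-i\infty$. Then ${\rm Re}\,H$ has the boundary values of $\omega$, so it equals $\omega$. By symmetry $H$ is real on the real axis. The map $z\mapsto(1-\rho^2)/z$ preserves $S$ and $D$ and exchanges $S_-$ and $S_+$. On $S_+$ we may therefore put $H(z)=H((1-\rho^2)/z)$.

The reflection principle continues $H$ across the circular arcs. It also shows that, near $0$, $H$ is a holomorphic function of $z^p$ vanishing at $0$. This proves all but the last assertion.

The function $t=\sin^2(\pi H(z)/2)$ maps the upper half of $S_-$ onto the upper half-plane. That half of $S_-$ is a circular triangle with angles $\pi\lambda$, $\pi/2$, $0$ at the points where $t=0,1,\infty$. By Schwarz's theorem on circular triangles \cite[Chapter V]{N}, the inverse map $z(t)$ is a quotient of two solutions of the hypergeometric equation with exponent differences $\lambda,\frac12,0$. Thus $z$ is a M\"obius transform of $q(t)$.

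Both $z(t)$ and $q(t)$ vanish at $0$, are positive for small $t>0$, and have argument $\theta$ for small $t<0$. The M\"obius map therefore fixes $0$ and preserves two lines through $0$, so it is a dilation. As $z(1)=1-\rho$, we get $z=(1-\rho)q(t)/q(1)$. This gives the solution in $S_-$, and the inversion gives the one in $S_+$. \hfill$\Box$

\medskip
{\bf Proof of the positive assertions.} We may assume $c>0$. Enlarge $x_0$ and choose an integer $K\ge1$ so that $xG(x)\le Cx^K$ for $x>x_0$. By (\ref{cond}), $\phi$ is real analytic on $(x_0,\infty)$, and its Taylor series at $x$ converges in $xD$. Two such series with overlapping discs agree on a real interval. Hence $\phi|_{(x_0,\infty)}$ extends holomorphically to the union of the discs.

Fix $u_0>\max(x_0,1)$. If $t\ge0$ and $z\in t\overline D$, the Taylor series at $u_0+t$ gives
\begin{equation}
\label{shift}
|\phi(u_0+z)|\le G(u_0+t)\sum_{m\ge0}\left(\frac t{u_0+t}\right)^m\le(u_0+t)G(u_0+t).
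\end{equation}
Every $z\in\overline S$ lies in $t\overline D$ for some $t\le|z|/(1-\rho)$. For $x>u_0$ consider
$$f(w)=\frac{\phi(u_0+(x-u_0)w)}{(1+w)^K},\qquad w\in\overline S.$$
By (\ref{shift}), $|f|\le C_1x^K$ on $\overline S$ and $|f|\le C_1x^KG(x)$ on $\overline D$, with $C_1$ independent of $x$. The two-constants theorem \cite[Section 4.3]{R}, applied in $S_-$ and in $S_+$, gives
$$|f(w)|\le C_1x^KG(x)^{\omega(w)}\ll x^KG(x)e^{cx(1-\omega(w))},\qquad w\ge0.$$

Given $y\ge u_0/x$, take $w=(xy-u_0)/(x-u_0)$. Then $|w-y|\ll(1+y)/x$. Since $\omega$ is continuous on $[0,\infty]$, we have $\omega(w)=\omega(y)+o(1)$ uniformly in $y$. Therefore
\begin{equation}
\label{spread}
|\phi(xy)|\le G(x)(1+y)^K\exp\{cx(1-\omega(y))+o(x)\},
\end{equation}
uniformly in $y$. This also holds for $0\le y<u_0/x$, where $\phi(xy)$ is bounded and $\omega(y)=o(1)$.

Choose $c'$ with $c<c'<\kappa$, and put $\gamma=c/c'$. By (\ref{kappa}), $c(1-\omega(y))\le\gamma I(y)$ for all $y\ge0$. Also $|\psi(xy)|\ll G(x)(1+y)^{2M}$. By (\ref{spread}) and Lemma \ref{tail}, the event $|Y-1|\ge\rho/2$ contributes $O(G(x)e^{-\epsilon x})$ to (\ref{goal}), for some $\epsilon>0$. On the complementary event the Taylor series gives
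$$|\phi(U_x)-\psi(U_x)|\le2G(x)(A|Y-1|)^{2M},$$
which contributes $O(G(x)x^{-M})$. This proves (i).

If $G$ is nonincreasing, then $|\phi(xy)|\le G(x)$ for $y\ge1$. We then need (\ref{spread}) only for $y<1$, and $c<\kappa_-$ suffices. This is the first assertion of (iii). \hfill$\Box$

\medskip
The two counterexamples are built together. For (ii) let $T=\overline D$ and $c=\kappa$. For (iii) let
$$T=\overline D\cup\overline{S_+}=\bigcup_{t\ge1}t\overline D$$
and $c>\kappa_-$. In both cases $T$ is closed and convex, and contains $D$.

We need a function that behaves like $e^{-NH}$ outside $T$ but is holomorphic in all of $S$. We correct $e^{-NH}$ by a Cauchy integral, as in the classical construction of Faber polynomials \cite{Ga}, and then contract the variable slightly to avoid the points of tangency.

\begin{lemma}
\label{block}
For real $N\ge2$ there are functions $F_N$, holomorphic near $\overline S$ and real on $[0,\infty)$, with the following properties as $N\to\infty$.
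\begin{itemize}
\item[(a)] $\sup_{\overline S}|F_N|\le1+o(1)$.
\item[(b)] $|F_N|\le Ne^{-N}$ on $T$.
\item[(c)] $F_N(z/N)\to1$ uniformly on bounded subsets of $\overline S$.
\item[(d)] $F_N(y)\gg e^{-N\omega(y)}$ uniformly on each compact interval $V\subset(0,\infty)\setminus T$.
\end{itemize}
\end{lemma}
{\bf Proof.} The set $\Gamma=S\cap\partial T$ consists of one or two arcs of $\partial D$. Orient them counterclockwise and put
$$Q_N(z)=\frac1{2\pi i}\int_\Gamma\frac{e^{-NH(\zeta)}}{\zeta-z}\,d\zeta.$$
Since ${\rm Re}\,H=1$ on $\Gamma$,
\begin{equation}
\label{cauchy}
|Q_N(z)|\le\frac{\rho e^{-N}}{{\rm dist}(z,\Gamma)}.
\end{equation}
Define $f_N=Q_N$ in the interior of $T$ and $f_N=e^{-NH}+Q_N$ in $S\setminus T$. The density $e^{-NH}$ is holomorphic near each point of $\Gamma$. Deforming the contour there shows that $Q_N$ continues across $\Gamma$ from either side, and that the inner branch exceeds the outer by $e^{-NH}$. Hence $f_N$ extends holomorphically to $S$. By symmetry it is real on $(0,\infty)$. Set
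$$F_N(z)=f_N(w),\qquad w=\frac1N+\left(1-\frac1N\right)z.$$
The disc $\Delta$ with center $w$ and radius $\rho/N$ equals $\frac1ND+(1-\frac1N)z$. By convexity, $\Delta\subset S$ if $z\in\overline S$, and $\Delta$ lies in the interior of $T$ if $z\in T$. Together with (\ref{cauchy}), the latter gives (b).

Since $|e^{-NH}|\le1$, for $\zeta\in S\setminus\partial D$ we have
$$|f_N(\zeta)|^{1/2}\le1+e^{-N/2}\,{\rm dist}(\zeta,\partial D)^{-1/2}.$$
The area integral of ${\rm dist}(\zeta,\partial D)^{-1/2}$ is bounded uniformly over all discs of radius at most $1$. The function $|f_N|^{1/2}$ is subharmonic, so averaging over $\Delta$ gives
$$|F_N(z)|^{1/2}\le1+O(N^2e^{-N/2}),\qquad z\in\overline S.$$
This is (a).

In (c), the argument of $f_N$ is a point $w\in S_-$ with $w=O(1/N)$. There $NH(w)=O(N^{1-p})\to0$ and $Q_N(w)=O(e^{-N})$. In (d), $w=y+O(1/N)$, so
$$F_N(y)=e^{-N\omega(y)+O(1)}+O(e^{-N}).$$
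The first term dominates because $\max_V\omega<1$. \hfill$\Box$

\begin{lemma}
\label{saddle}
In either case there are a compact interval $V\subset(0,\infty)\setminus T$ and a number $r\le c$, with $r<c$ in case (iii), such that
$$E\left[e^{-cx\omega(Y)};\ Y\in V\right]\gg e^{-rx}.$$
\end{lemma}
{\bf Proof.} On $[0,\infty)$ define $L=I+c\,\omega$ off $T$ and $L=I+c$ on $T$. This function is lower semicontinuous and tends to infinity, so it has a minimum $r$.

The quotient $I/(1-\omega)$ is lower semicontinuous on $[0,\infty)\setminus T$, and it tends to infinity as $y$ approaches $T$ or $\infty$. It therefore attains its infimum, which is $\kappa$ in case (ii) and $\kappa_-$ in case (iii). At such a point $L\le c$, with strict inequality in case (iii). Since $L\ge c$ on $T$, the minimum $r$ is attained at some $y_*\notin T$, and $r$ satisfies the stated inequalities.

We claim that $y_*\in J$. Below $\overline J$ we have $I=\infty$. At the lower endpoint of $J$, $I$ equals its limit from within $J$, and $I'(y)\to-\infty$ as $y$ decreases to that endpoint. By Lemma \ref{conf}, $\omega$ is Lipschitz near $y_*$, even if $y_*=0$. So $y_*$ cannot be at or below this endpoint. This settles case (iii), where $y_*<1$. In case (ii), if $J$ has a finite upper endpoint then steepness forces $s_+=\infty$. Then $I=\infty$ above $\overline J$ and $I'(y)\to+\infty$ at that endpoint, and the same argument applies.

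Write $y_*=g'(s)$ and $h(y)=c\,\omega(y)+sy-g(s)$. Then $h(y_*)=r$ and $h'(y_*)=L'(y_*)=0$. Let $V\subset(0,\infty)\setminus T$ be a compact interval with $y_*$ in its interior. We have
$$E\left[e^{-cx\omega(Y)};\ Y\in V\right]=E_s\left[e^{-xh(Y)};\ Y\in V\right].$$
By Chebyshev's inequality, $(Y-y_*)^2\le2g''(s)/x$ with $P_s$-probability at least $1/2$. For large $x$, on this event $Y\in V$ and $xh(Y)=rx+O(1)$. \hfill$\Box$

\medskip
{\bf Construction of the counterexamples.} Take $V$ and $r$ from Lemma \ref{saddle}, and put $\beta=\max V$ and $\omega_V=\max_V\omega<1$. In case (ii) choose a positive integer $K$ with $K-1-(K+3)\omega_V\ge1$. In case (iii) let $K=0$. For large $x$ define
$$N=N(x)=\frac{cx+(K+3)\log x}2,\qquad \Phi_x(z)=F_N(z/x)^2+e^{-2N}.$$
On $[0,\infty)$ we have $\Phi_x\ge e^{-2N}$. Since $N(x)/x$ is bounded, parts (a) and (c) of Lemma \ref{block} allow us to choose $x_1,x_2,\ldots$ in $\Omega$ successively so that $|\Phi_{x_j}|\le1+4^{-j}$ on $\overline S$ and, for $j\ge2$,
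\begin{gather}
\label{later}
|\Phi_{x_j}(z)-1|\le4^{-j}\quad\mbox{for }z\in\overline S,\ |z|\le\beta x_{j-1},\\
\label{earlier}
x_j\ge2x_{j-1},\qquad \prod_{i<j}e^{-2N(x_i)}\ge\frac1{x_j}.
\end{gather}
Put
$$\phi(z)=z^K\prod_{j\ge1}\Phi_{x_j}(z),\qquad G(x)=\max\Big\{e^{-cx},\ \sup_{z\in xT}|\phi(z)|\Big\}.$$
By (\ref{later}), the product converges uniformly on bounded subsets of $\overline S$. Thus $\phi$ is holomorphic in $S$, continuous on $\overline S$ and nonnegative on $[0,\infty)$, with $|\phi(z)|\le2|z|^K$. In case (ii), $G$ is continuous and $O(x^K)$. In case (iii), $G$ is bounded, and it is nonincreasing because the sets $xT$ decrease. Cauchy's inequalities on $xD$ give (\ref{cond}) for all $m\ge0$ and $x>0$.

Now let $x=x_j$ with $j$ large; implied constants do not depend on $j$. For $z\in xT$, Lemma \ref{block}(b) gives
$$|\phi(z)|\le2|z|^K(N^2+1)\,x^{-K-3}e^{-cx}\le e^{-cx},$$
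where in case (ii) we used $|z|\le2x$. Hence $G(x)=e^{-cx}$.

For $y\in V$, the factors $\Phi_{x_i}(xy)$ with $i<j$ have product at least $1/x$, by (\ref{earlier}). Those with $i>j$ have product at least $2/3$, by (\ref{later}). Lemma \ref{block}(d) then gives
$$\phi(xy)\gg x^{K-1}e^{-2N\omega(y)}\ge x^{K-1-(K+3)\omega_V}e^{-cx\omega(y)}.$$
Since $\phi\ge0$, Lemma \ref{saddle} yields
$$\frac{E\phi(U_x)}{G(x)}\gg x^{K-1-(K+3)\omega_V}e^{(c-r)x},\qquad x=x_j.$$
The right side tends to infinity, by the choice of $K$ in case (ii) and because $r<c$ in case (iii). This proves (\ref{fail}) and completes the proof of Theorem \ref{main}. \hfill$\Box$

\section{Proofs of Theorems \ref{count} and \ref{finite}}
Put $Z=(U_x-x)/\sqrt x$. By (\ref{mgf}), there are constants $C,\delta>0$ such that
\begin{equation}
\label{subg}
Ee^{tZ}=\exp\{xg(t/\sqrt x)-t\sqrt x\}\le e^{Ct^2},\qquad|t|\le\delta\sqrt x.
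\end{equation}
The same formula shows that $Z$ converges in law to $N(0,\sigma^2)$.

\medskip
{\bf Proof of Theorem \ref{count}.} Suppose $b>b'>2c/(1-\alpha)$. Choose $0<\eta\le1/(2A)$ with $b(1-\eta)^\alpha>b'$, and take integers $n\sim b'x^\alpha/\log x$. For large $x$, (\ref{cond}) holds up to order $n$ throughout $[(1-\eta)x,(1+\eta)x]$. Choose $K$ with $G(x)\ll x^K$. When $|Y-1|<\eta$, Taylor's formula with Lagrange remainder of order $n$ gives
$$|\phi(U_x)-\psi(U_x)|\ll G(x)(A|Y-1|)^{2M}+x^K(2A|Y-1|)^n.$$
The first term has expectation $O(G(x)x^{-M})$. From $|Z|^n\le n^{n/2}e^{\sqrt n|Z|}$ and (\ref{subg}), the second has expectation at most
$$x^Ke^{O(n)}(n/x)^{n/2}=\exp\left\{-\left(\tfrac12b'(1-\alpha)+o(1)\right)x^\alpha\right\}\ll G(x)x^{-M}.$$
The event $|Y-1|\ge\eta$ contributes $O(e^{-\epsilon x})$, by Lemma \ref{tail} with $\gamma=0$. This proves (\ref{goal}).

Now suppose $b<2c/(1-\alpha)$. Let $n=n(x)$ be the least even integer greater than $bx^\alpha/\log x$, and put
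$$B_x(z)=\left(\frac{x-z}{x+z}\right)^n,\qquad{\rm Re}\,z\ge0.$$
Then $|B_x|\le1$, $B_x\ge0$ on $[0,\infty)$, and $B_x(z)\to1$ as $z\to\infty$. Since $n=o(x)$, also $B_x\to1$ uniformly on bounded sets as $x\to\infty$. We can therefore choose $x_j\in\Omega$ increasing so fast that $\phi=\prod_jB_{x_j}$ converges uniformly on bounded sets and $\prod_{i\ne j}B_{x_i}\ge1/2$ on $[x_j,2x_j]$.

Let $G(x_j)=\exp(-cx_j^\alpha)$, and let $G=1$ elsewhere. Away from the points $x_j$, (\ref{cond}) follows from Cauchy's inequalities. At $x_j$ it holds in the required range because $\phi$ has a zero of order $n(x_j)$.

Take $x=x_j$ and $s=\sqrt{n/x}$. Under $P_s$, the variable $Y-1$ has mean $(\sigma^2+o(1))s$ and variance $O(s^2/n)$. So the event $\sigma^2s/2\le Y-1\le2\sigma^2s$ has $P_s$-probability tending to $1$. For large $j$, on this event $\phi(U_x)\ge\frac12(\sigma^2s/6)^n$. Also $dP/dP_s\ge e^{-2\sigma^2n}$ there, because $g(s)\ge s$. Hence
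$$E\phi(U_x)\ge e^{-O(n)}(n/x)^{n/2}=\exp\left\{-\left(\tfrac12b(1-\alpha)+o(1)\right)x^\alpha\right\},$$
which gives (\ref{fail}). \hfill$\Box$

\begin{lemma}
\label{bump}
Let $G$ be admissible, and let $a<b$ with $0\notin[a,b]$. Then, as $x\to\infty$ in $\Omega$,
$$\inf\{G(u):\ x+a\sqrt x\le u\le x+b\sqrt x\}\ll G(x).$$
\end{lemma}
{\bf Proof.} Otherwise there are $x_j\to\infty$ in $\Omega$ whose infima $G_j$ satisfy $G_j/G(x_j)\to\infty$. After passing to a subsequence, the corresponding intervals are disjoint and contain no $x_i$. Let $\chi\ge0$ be a nonzero smooth function supported in $[a,b]$, and put
$$\phi(u)=\epsilon\sum_jG_j\,x_j^{-M}\,\chi\left(\frac{u-x_j}{\sqrt{x_j}}\right).$$
This function is polynomially bounded. On the $j$th interval, for $1\le m\le2M$,
$$|\phi^{(m)}(u)|\ll\epsilon\,G_j\,x_j^{-M-m/2}\ll\epsilon\,G(u)u^{-m}.$$
So (\ref{cond}) holds for these $m$ if $\epsilon>0$ is small. Since $\phi$ vanishes near $x_j$, (\ref{exp}) gives $E\phi(U_{x_j})\ll G(x_j)x_j^{-M}$. But $E\phi(U_{x_j})\ge\epsilon\,G_j\,x_j^{-M}E\chi(Z)$, and $E\chi(Z)$ has a positive limit. This is a contradiction. \hfill$\Box$

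\medskip
{\bf Proof of Theorem \ref{finite}.} Suppose (\ref{window}) holds for $x\ge t_0\ge1$. For such $x$, $|\sqrt y-\sqrt x|\le1/3$ implies $|y-x|\le\sqrt x$. Iterating, we get
$$G(y)\le B^{1+3|\sqrt y-\sqrt x|}G(x)\le B^{1+3|y-x|/\sqrt x}G(x),\qquad x,y\ge t_0.$$
This is (\ref{zach}), and the choice $y=t_0$ gives (\ref{root}). On the event $Y\ge1/2$, the Lagrange remainder satisfies
$$|\phi(U_x)-\psi(U_x)|\ll G(x)x^{-M}Z^{2M}B^{3|Z|},$$
and $EZ^{2M}B^{3|Z|}$ is bounded for large $x$ by (\ref{subg}). The event $Y<1/2$ contributes $O(e^{-\epsilon x})$ by Lemma \ref{tail}, which is negligible by (\ref{root}). Thus (\ref{goal}) holds and $G$ is admissible.

Conversely, let $G$ be admissible and nonincreasing. Given a large $x$, choose $x'\in\Omega$ with $x\le x'\le x+O(1)$. The interval $[x'-3\sqrt{x'},\,x'-2\sqrt{x'}]$ lies to the left of $x-\sqrt x$, so Lemma \ref{bump} gives
$$G(x-\sqrt x)\ll G(x')\le G(x).$$
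This is (\ref{window}). If $G$ is nondecreasing, take $x-O(1)\le x'\le x$ and $[a,b]=[2,3]$ to get $G(x+\sqrt x)\ll G(x)$ in the same way. This proves (i).

For (ii), fix a large $t_0$ and put $G_*(x)=\inf_{[t_0,x]}G>0$. By Lemma \ref{bump} with $[a,b]=[-2,-1]$, there are $d\in(0,1)$ and $t_1$ such that
$$G(x)\ge d\,G_*(x-\sqrt x),\qquad x\ge t_1.$$
Since $x-\sqrt x\le(\sqrt x-\frac12)^2$, induction on $k$ gives
$$G_*\left((\sqrt{t_1}+k/2)^2\right)\ge d^k\,G_*(t_1),\qquad k\ge0.$$
Hence (\ref{root}) holds with $c=2\log(1/d)$. \hfill$\Box$

\end{document}
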